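\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\IDS}{\texttt{IDS}}
\newcommand{\OIDS}{\texttt{OIDS}}
\newcommand{\VOIDS}{\texttt{VOIDS}}
\newcommand{\ROIDS}{\texttt{ROIDS}}
\newcommand{\FGTS}{\texttt{FGTS}}
\newcommand{\SIG}{\overline{\mathrm{IG}}}
\newcommand{\SIR}{\overline{\mathrm{IR}}}
\newcommand{\ADEC}{\overline{\mathrm{DEC}}}
\newcommand{\DH}{\mathcal{D}_H^2}
\newcommand{\Df}{\mathcal{D}_f}
\newcommand{\fH}{f_{\mathrm H}}
\newcommand{\fKL}{f_{\mathrm{KL}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}

\title{Optimistic Information-Directed Sampling Needs\\ Tempering and a Bounded Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
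To obtain frequentist guarantees for information-directed sampling in contextual bandits, \citet{NPS24} add an
optimistic term to the posterior, raise the likelihood to a power $\eta<1$, and measure information by the Hellinger
distance instead of the relative entropy. The last two changes look like artifacts of the analysis. We show that all
three are necessary, and we determine the price of undoing each. For $K\ge3$ actions, $T$ rounds and $N\ge(KT)^8$
models, we find the worst-case regret up to universal constants for both divergences, every $\eta\in(0,1]$ and every
level of optimism. With the exact likelihood or with Shannon information, the best rate is $\sqrt{KT}\log N$ instead of
$\sqrt{KT\log N}$. If $N$ is unrestricted, the regret can be linear in a noiseless problem whose true model has prior
mass $1/8$. The lower bounds hold for every way of trading regret against information. Among all exponents and all
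locally quadratic $f$-divergences, the rate $\sqrt{KT\log N}$ is attainable if and only if $\eta<1$ and the divergence
is bounded. We also show that feel-good Thompson sampling needs tempering, even for well-specified Bernoulli losses.
\end{abstract}

\noindent\textbf{Keywords:} contextual bandits, information-directed sampling, tempered posteriors, lower bounds.

\section{Introduction}
We ask how closely a frequentist version of information-directed sampling (\IDS) can follow the Bayesian original.
The method of \citet{RVR18} maintains a posterior by Bayes' rule and weighs the expected regret of each action against
the Shannon information that it yields. In contextual bandits with $K$ actions and $N$ models, its Bayesian regret after
$T$ rounds is $O(\sqrt{KT\log N})$ \citep{NOPS22}. Optimistic \IDS{} (\OIDS), due to \citet{NPS24}, achieves this rate
for every model in the class, and also satisfies a first-order bound. It departs from the original in three ways. The
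posterior is tilted at a rate $\lambda$ towards models that promise small losses. The likelihood is tempered with the
exponent $\eta=1/4$. Information is measured by the squared Hellinger distance.

Only the first change has an evident purpose. Tempering enters the analysis through H\"older's inequality, although the
model is well specified. The Hellinger distance enters because one step needs a triangle inequality, and the authors
regard the relative entropy as the more natural choice. It is therefore reasonable to expect that a better proof would
cover Bayes' rule and Shannon information.

Our main contribution is to show that no such proof exists, and to find the rates that hold instead. The table gives the
order of the worst-case regret under the best prior and the best $\lambda$, when $N$ exceeds a polynomial in $KT$. All
entries are capped at $T$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
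\begin{tabular}{l|ccc}
 & fixed $\eta<1$ & $\eta=1$ (Bayes' rule) & fixed $\eta>1$\\ \hline
Hellinger distance & $\sqrt{KT\log N}$ & $\sqrt{KT}\,\log N$ & $T$\\
Relative entropy & $\sqrt{KT}\,\log N$ & $\sqrt{KT}\,\log N$ & $T$
\end{tabular}
\end{center}
The guarantee of \citet{NPS24} is the upper bound in the top left cell. Since $\log N$ plays the role of a dimension,
the gap to the neighboring cells is polynomial in the dimension. Our lower bounds are not tied to the information ratio.
They apply to any algorithm that avoids an action whenever its posterior says that another action is both cheaper and
more informative.

The reason for the gap is as follows. A Bayesian learner can expect to gain at most $\log N$ nats in total. Under a fixed
true model, however, the posterior can \emph{promise} far more information than it delivers. We construct actions that
promise order $\log^2N$ nats, either because the likelihood is exact or because the divergence is unbounded. The learner
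keeps choosing them and never tries the actions that matter. Our upper bounds show that this is the worst that can happen.

Several of our ingredients have precedents. \citet{BSW99} show that an exact posterior can be inconsistent when a
mixture of wrong models imitates the truth, and tempering is known to prevent this \citep{WH01,Zhang06,BPY19}. One of our
constructions chains many finite copies of that mechanism. In online prediction, the bounds of \citet{Poland08} for
sampling from an exact posterior carry an extra entropy factor similar to the one in our upper bound. In bandits,
\citet{Zhang22} shows that Thompson sampling can fail without optimism, and we adapt his example to handle small
$\lambda$. Linear Thompson sampling can fail without variance inflation \citep{HB20}, which \citet{JPBM26} interpret as
tempering. Those works concern posteriors with no optimistic term, whereas we show that no amount of optimism replaces
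tempering. \citet{LWZ25} show that a complexity measure based on optimism can be loose on particular easy classes. The
later version of \OIDS{} by \citet{SFN25} changes the optimistic term and keeps $\eta=1/4$. We know of no earlier
lower bound showing that \OIDS{} needs either tempering or a bounded divergence.

\paragraph{Notation.} Logarithms are natural and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive constants
that may change between occurrences. They are universal unless stated otherwise. We write
$\Df(P\|P')=\int f(dP/dP')\,dP'$. We call $f:[0,\infty)\to[0,\infty)$ \emph{regular} if it is convex, $f(1)=0$, and
$f(z)/(z-1)^2$ has a finite positive limit as $z\to1$. Then $C_f=\sup_{0\le z\le2,\,z\ne1}f(z)/(z-1)^2$ is finite and
$f(z)/z$ is nondecreasing on $[1,\infty)$. We call $\Df$ \emph{bounded} if $f(z)=O(z)$ as $z\to\infty$. The functions
$\fH(z)=\frac12(\sqrt z-1)^2$ and $\fKL(z)=z\log z-z+1$ give the squared Hellinger distance $\DH$ and the relative
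entropy. Both have $C_f\le1$, and $\fH\le\fKL$.

\section{Preliminaries}
There are $K$ actions, labeled $0,\dots,K-1$, and a known set $\Theta$ of $N$ models. We assume $N,T\ge3$. In round
$t\in[T]$, the environment reveals a context, which may depend on the past. The context determines a distribution
$p_t(\theta,a)$ on $[0,1]$ for each model $\theta$ and action $a$. Its density is $p_t(\cdot|\theta,a)$ and its mean is
$\ell_t(\theta,a)$. The learner draws $A_t$ from a policy $\pi_t$ and observes the loss $L_t\sim p_t(\theta_0,A_t)$,
where $\theta_0\in\Theta$ is fixed and unknown. Let $\ell_t^*(\theta)=\min_a\ell_t(\theta,a)$ and
$r_t(\theta,a)=\ell_t(\theta,a)-\ell_t^*(\theta)$. Functions of actions are extended linearly to policies. The regret
and the optimal loss are
\[
R_T=\E\sum_{t=1}^Tr_t(\theta_0,\pi_t)\qquad\text{and}\qquad L^*=\E\sum_{t=1}^T\ell_t^*(\theta_0).
\]

Our upper bounds hold for every class of $N$ models. Our lower bounds use the \emph{complete class} $\CC_{N,K}$, in which
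$\Theta=[N]$ and a context is any table of finitely supported loss distributions indexed by $(\theta,a)$. The learner may
choose its prior with full knowledge of this class. An \emph{instance} consists of $\theta_0$ and a strategy for
choosing contexts. It is \emph{oblivious} if the sequence of contexts is fixed in advance.

\section{Three departures from Bayesian information-directed sampling}

\subsection{The posterior}
Given a prior $Q_1$ with full support and parameters $\eta>0$ and $\lambda\ge0$, the optimistic posterior of
\citet{Zhang22} is
\begin{equation}\label{eq:post}
Q_{t+1}(\theta)\propto Q_t(\theta)\,p_t(L_t|\theta,A_t)^\eta\,e^{-\lambda\ell_t^*(\theta)}.
\end{equation}
Bayes' rule is the case $\eta=1$, $\lambda=0$. We write $\bar p_t(a)$, $\bar\ell_t(a)$ and $\bar r_t(a)$ for the averages
of $p_t(\theta,a)$, $\ell_t(\theta,a)$ and $r_t(\theta,a)$ under $Q_t$. The last of these is the \emph{surrogate
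regret}. Feel-good Thompson sampling (\FGTS) draws a model from $Q_t$ and plays an action that is optimal for it.

\subsection{The information gain}
For a regular $f$, the \emph{surrogate information gain} is
\[
\SIG_t(a)=\sum_{\theta:\,Q_t(\theta)>0}Q_t(\theta)\,\Df\bigl(p_t(\theta,a)\,\|\,\bar p_t(a)\bigr).
\]
The surrogate information ratio and the averaged decision-estimation coefficient are
\[
\SIR_t(\pi)=\frac{\bar r_t(\pi)^2}{\SIG_t(\pi)}\qquad\text{and}\qquad
\ADEC_{\mu,t}(\pi)=\bar r_t(\pi)-\mu\,\SIG_t(\pi),
\]
with $0/0=0$. They satisfy $\ADEC_{\mu,t}\le\SIR_t/(4\mu)$. The algorithm \VOIDS{} minimizes the former and \ROIDS{}
minimizes the latter. \citet{NPS24} take $f=\fH$, whereas $f=\fKL$ gives the mutual information between the model and
the loss.

We use two of their results (Lemmas~1 and~2 there), which hold for $f=\fH$ and any distribution $Q_t$. Let
$h_t(\theta)=\sum_a\pi_t(a)\DH(p_t(\theta,a),p_t(\theta_0,a))$. Then
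\begin{equation}\label{eq:facts}
\SIR_t(\FGTS)\le8K\qquad\text{and}\qquad\SIG_t(\pi_t)\le4\sum_\theta Q_t(\theta)h_t(\theta).
\end{equation}

\section{Undominated rules}
Fix $Q_1$, $\eta$, $\lambda$ and $f$. An action $a$ is \emph{dominated} in round $t$ if some action $a'$ has
\[
\bar r_t(a')<\bar r_t(a)\qquad\text{and}\qquad\SIG_t(a')>\SIG_t(a).
\]
An \emph{undominated rule} is any algorithm that never plays a dominated action. It may otherwise use the history in an
arbitrary way. Moving probability from $a$ to $a'$ strictly improves both objectives above, so \VOIDS{} and \ROIDS{} are
undominated rules. So are \ROIDS{} with a data-dependent $\mu$ and the minimizers of generalized information ratios in
the style of \citet{LG21}.

For $\eta\in(0,1]$, our rates depend on the divergence and the exponent through a single number:
\begin{equation}\label{eq:kappa}
\kappa=\frac1\eta\min\Bigl\{\frac1{1-\eta},\,\log(NT)\Bigr\}\quad\text{if }f=\fH,
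\qquad\qquad
\kappa=\frac{\log(NT)}\eta\quad\text{if }f=\fKL.
\end{equation}
It measures how much information the posterior can promise per nat of evidence that it collects in favor of $\theta_0$.
Note that $\kappa\ge1$. We read $1/0$ as $\infty$.

\section{Main results}

\subsection{Worst-case bounds}
Our first theorem gives the regret for all $\eta\le1$ and all $\lambda$.

\begin{thm}\label{thm:worst}
Let $f\in\{\fH,\fKL\}$, $\eta\in(0,1]$ and $\lambda\ge0$, and define
\[
B=\min\Bigl\{T,\ \frac{\log N}\lambda+\lambda\kappa KT\Bigr\}.
\]
\begin{enumerate}
\item[(i)] If $K\ge3$ and $N\ge(KT)^8$, then for every prior there is an oblivious instance of $\CC_{N,K}$ on which every
undominated rule has $R_T\ge cB$.
\item[(ii)] With the uniform prior, \VOIDS{} has $R_T\le CB$ on every instance of every class of $N$ models. For
$\lambda>0$, so does \ROIDS{} with $\mu=1/(2160\lambda\kappa)$.
\end{enumerate}
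\end{thm}

The best $\lambda$ gives the rate $\min\{T,\sqrt{\kappa KT\log N}\}$, which accounts for the first two columns of the
table. At $\eta=1/4$ and $f=\fH$, the theorem shows that both terms of the bound $\log N/\lambda+O(\lambda KT)$ of
\citet{NPS24} are tight.

\subsection{First-order bounds}
The same factor $\kappa$ appears at every level of the optimal loss. Here the lower bound also allows the optimistic term
to be chosen adaptively.

\begin{thm}\label{thm:first}
Let $f\in\{\fH,\fKL\}$, $\eta\in(0,1]$ and $L\in[1,T]$, and define
\[
B_L=\min\bigl\{T,\ \sqrt{\kappa KL\log N}+\kappa K\log N\bigr\}.
\]
\begin{enumerate}
\item[(i)] If $K\ge3$ and $N\ge(KT)^8$, then for every prior there is an oblivious instance of $\CC_{N,K}$ with
$L^*\le L$ on which every undominated rule has $R_T\ge cB_L$. This holds for every $\lambda$, even one that depends on
the round and on the data.
\item[(ii)] With the uniform prior and suitable $\lambda$ and $\mu$, both \VOIDS{} and \ROIDS{} have $R_T\le CB_L$ on
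every instance with $L^*\le L$ of every class of $N$ models.
\end{enumerate}
\end{thm}

When the optimal loss is bounded by a constant, Bayes' rule and Shannon information therefore each raise the regret from
$K\log N$ to $K\log^2N$. In the instance of part~(i), all models agree on the optimal loss and on the regret of the
action played. The bound thus also holds for the regret-based optimistic term of \citet{SFN25}.

\subsection{General divergences and exponents}
The next theorem identifies all combinations that work. It also shows that, for the others, no bound in terms of the
prior mass of $\theta_0$ is possible.

\begin{thm}\label{thm:iff}
Let $f$ be regular and $\eta>0$. In this theorem, constants may depend on $f$ and $\eta$.
\begin{enumerate}
\item[(i)] Suppose that $\eta<1$ and $\Df$ is bounded. Then, for all $\lambda\in(0,1]$, \VOIDS{} satisfies
\[
R_T\le C\Bigl(\frac{1+\log(1/Q_1(\theta_0))}\lambda+\lambda KT\Bigr).
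\]
\item[(ii)] Suppose that $\eta\ge1$ or $\Df$ is unbounded. For every $T$, there is an oblivious three-action instance
with $L^*=0$ and a prior with $Q_1(\theta_0)\ge1/8$ such that every undominated rule has $R_T\ge cT$ for every $\lambda$.
Moreover, along a sequence of pairs $(N,T)$ with $\log N=o(T)$, every prior admits an instance of $\CC_{N,3}$ on which
every undominated rule has $R_T\ge cT$ for every $\lambda$.
\item[(iii)] Suppose that $\eta>1$, $K\ge3$ and $N\ge5KT^{\eta/(\eta-1)}$. Then every prior admits an instance of
$\CC_{N,K}$ on which every undominated rule has $R_T\ge cT$ for every $\lambda$.
\end{enumerate}
\end{thm}

In particular, some undominated rule achieves $O(\sqrt{KT\log N})$ for all $K,T,N$ if and only if $\eta<1$ and $\Df$ is
bounded. The Jensen--Shannon divergence and the triangular discrimination qualify. The relative entropy and the
$\chi^2$-divergence do not.

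\subsection{Bernoulli losses and feel-good Thompson sampling}
The instances above use losses that take more than two values, and they do not trouble \FGTS. A different construction
shows that the need for tempering does not depend on either feature.

\begin{thm}\label{thm:bern}
Let $\eta=1$, $\lambda\ge0$, $K\ge5$ and $N\ge K^{16}$. For every prior, there is an instance of $\CC_{N,K}$ in which all
loss distributions are Bernoulli, and on which \FGTS{} and \VOIDS{} (with any regular $f$) satisfy
\[
R_T\ge c\min\{T,\sqrt{KT}\,\log N\}.
\]
Conversely, \FGTS{} with $\eta=1$, the uniform prior and a suitable $\lambda$ has $R_T\le C\sqrt{KT\log N\log(NT)}$ on
every class of $N$ models.
\end{thm}

\section{Analysis}
We first develop the tools for the lower bounds, then those for the upper bounds, and then prove
Theorems~\ref{thm:worst} and~\ref{thm:first}. Theorems~\ref{thm:iff} and~\ref{thm:bern} are proved in
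Appendix~\ref{app:main}.

\subsection{Lures}
A \emph{lure} consists of a true hypothesis $0$, a finite set $\Omega$ of false hypotheses with initial weights
$w_1(\omega)\in(0,1]$, and distributions $P_t^\omega$ on a finite alphabet for $t\in[T]$ and $\omega\in\Omega\cup\{0\}$.
Signals $Y_t\sim P_t^0$ are drawn independently, and the weights evolve as
\[
w_{t+1}(\omega)=w_t(\omega)\bigl(P_t^\omega(Y_t)/P_t^0(Y_t)\bigr)^\eta\qquad(\omega\in\Omega).
\]
The true hypothesis has a weight $v_t>0$, which we specify in each application. Let $q_t$ be the distribution on
$\Omega\cup\{0\}$ proportional to these weights, and let $\bar P_t=\sum_\omega q_t(\omega)P_t^\omega$. The lure
\emph{promises} the gain
\[
G_t=\sum_\omega q_t(\omega)\,\Df(P_t^\omega\|\bar P_t).
\]
Since $f\ge0$ and $f(z)/z$ is nondecreasing for $z\ge1$, we have for such $z$ that
\begin{equation}\label{eq:basic}
\Df(P\|\bar P)\ge\frac{f(z)}z\,P\bigl(\{y:P(y)\ge z\bar P(y)\}\bigr).
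\end{equation}

In the next lemma, $\rho$ is the rate at which the false hypotheses are allowed to lose weight. The first lure exploits
an unbounded divergence, and the second exploits an exponent close to one.

\begin{lemma}\label{lem:lure}
Let $f$ be regular, let $\eta,\rho>0$, and let $m\ge2$ be an integer. There are lures with $|\Omega|\le Tm$ and
$\sum_{\omega\in\Omega}w_1(\omega)\le m$ that satisfy the following, surely, in every round with
$v_t\le me^{-\rho(t-1)}$.
\begin{enumerate}
\item[(a)] The first has $G_t\ge\frac{f(m)}{4m}\min\{1,\rho/\eta\}$. It has $|\Omega|=m$, and the total weight of
$\Omega$ is at least $me^{-\rho(t-1)}$.
\item[(b)] The second has $G_t\ge\frac{f(2)}{20}\min\{1,d\rho\}$. Here $m$ must be a power of two, and $d$ is any integer
with $1\le d\le\log_2m$ and $d(1-\eta)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Omega=[m]$ with unit weights, and let $p=\frac12\min\{1,\rho/\eta\}$. Under hypothesis $\omega\in\Omega$, the
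signal is $\omega$ with probability $p$ and $0$ otherwise. Under the true hypothesis it is always $0$. The total weight of
$\Omega$ in round $t$ is $m(1-p)^{\eta(t-1)}$. This is at least $me^{-\rho(t-1)}\ge v_t$, because $1-p\ge e^{-2p}$. Hence
$q_t(\Omega)\ge1/2$. Each $\omega\in\Omega$ has $q_t(\omega)\le1/m$, so $\bar P_t(\omega)\le p/m$. By~\eqref{eq:basic},
$G_t\ge\frac12\,p\,f(m)/m$.

(b) Let $\gamma=\frac12\min\{1,d\rho\}$. The set $\Omega$ consists of $\lceil T/d\rceil$ blocks, each a copy of
$\{0,1\}^{\log_2m}$. Every member of block $j$ has initial weight $\gamma(1-\gamma)^{j-1}$. Consider round $t=(j-1)d+i$
with $i\in[d]$. Under the true hypothesis and all members of other blocks, the signal is uniform on $\{0,1\}$. Under the
member $x$ of block $j$, it equals $x_i$ if $i<d$, and $2+x_d$ if $i=d$.

In each of its first $d-1$ rounds, block $j$ loses half of its surviving members, and the weights of the others are
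multiplied by $2^\eta$. In its last round, the whole block is eliminated. Other blocks are unaffected. Put
$M=m(1-\gamma)^{j-1}$, so that $M\ge me^{-\rho d(j-1)}\ge v_t$. At the start of round $t$, block $j$ has weight
$\gamma M2^{(\eta-1)(i-1)}\ge\gamma M/2$. Later blocks have total weight at most $M$, and earlier blocks have weight
zero. The $q_t$-mass of block $j$ is therefore at least $\frac{\gamma/2}{\gamma/2+2}\ge\gamma/5$. Its survivors are
evenly split on the bit $x_i$, so no symbol has $\bar P_t$-probability above $1/2$. By~\eqref{eq:basic},
$G_t\ge\frac\gamma5\cdot\frac{f(2)}2$.
\end{proof}

\subsection{From lures to regret}
A loss with any prescribed mean $\ell\in(0,1)$ can \emph{carry} a signal $Y$. Choose distinct numbers
$\epsilon_y\in(0,\min\{\ell,1-\ell\})$ and let the loss be $\ell\pm\epsilon_Y$, with an independent fair sign. The mean is
$\ell$ under every hypothesis, and all likelihood ratios and divergences are those of $Y$. Encoding information in the
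value of a loss is also the idea behind the revealing-action examples of \citet{RVR18} and \citet{NPS24}.

This device lets us neutralize the prior in one round.

\begin{lemma}\label{lem:reset}
Let $\theta_0$ minimize $Q_1$, and let $w:\Theta\to[0,1]$ satisfy $w(\theta_0)=1$. There is a context in which all mean
losses equal $1/2$ and after which $Q_2\propto w$, whatever action is played.
\end{lemma}

\begin{proof}
Let every action carry a binary signal that equals $0$ with probability
$(w(\theta)Q_1(\theta_0)/Q_1(\theta))^{1/\eta}$ under model $\theta$. Under $\theta_0$ the signal is surely $0$. The claim
follows from~\eqref{eq:post}.
\end{proof}

We call this round a \emph{reset} and number the later rounds from one. Models that a construction does not need are
given weight zero and copy $\theta_0$ afterwards.

We now turn a lure into a bandit problem. Let $k=K-1\ge2$, $b\in[0,\frac14]$, $\Delta\in(0,\frac14]$ and
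$\delta\in[0,\Delta/8]$. The models are the pairs $(i,\omega)\in[k]\times(\Omega\cup\{0\})$, and $\theta_0=(1,0)$. The
initial weight of $(i,\omega)$ is that of $\omega$. Under $(i,\omega)$, the losses in round $t$ are as follows:
\begin{itemize}
\item action $0$ has mean $b+\Delta/4$ and carries a signal with distribution $P_t^\omega$;
\item action $i$ has distribution $\Ber(b)$ if $\omega\ne0$, and $\Ber(b+\delta)$ if $\omega=0$;
\item every other action has distribution $\Ber(b+\Delta)$.
\end{itemize}

\begin{lemma}\label{lem:embed}
Suppose that, with $v_t=v_1e^{-\lambda\delta(t-1)}$, the lure surely satisfies
\begin{equation}\label{eq:cond}
G_t>\frac{4C_f\Delta^2}{k(b+\Delta)}\qquad\text{for all }t.
\end{equation}
Then every undominated rule plays action $0$ in every round and incurs regret at least $\Delta/8$ each time. If
$\delta=0$, the posterior does not depend on $\lambda$.
\end{lemma}

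\begin{proof}
The optimal loss of $(i,\omega)$ is $b+\delta$ if $\omega=0$, and $b$ otherwise. This proves the last claim. Suppose
that only action $0$ was played before round $t$. Then $Q_t$ is the product of the uniform distribution on $[k]$ and
$q_t$, so $\SIG_t(0)=G_t$.

Fix $a\in[k]$. Its mean loss lies in $[b,b+\Delta]$, and it differs from $b+\Delta$ with posterior probability $1/k$.
Hence $b+\Delta/2\le\bar\ell_t(a)\le1/2$, and in particular $\bar r_t(a)>\bar r_t(0)$. All likelihood ratios of
$p_t(\theta,a)$ to $\bar p_t(a)$ are at most $2$, so
\[
\SIG_t(a)\le C_f\,\frac{\mathrm{Var}_{\theta\sim Q_t}\,\ell_t(\theta,a)}{\bar\ell_t(a)(1-\bar\ell_t(a))}
\le\frac{4C_f\Delta^2}{k(b+\Delta)}<\SIG_t(0).
\]
Thus all nonzero actions are dominated, and induction shows that only action $0$ is played. Its regret under $\theta_0$
is $\Delta/4-\delta\ge\Delta/8$.
\end{proof}

\subsection{Bounding the promised information}\label{sec:upper}
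In this subsection, $f\in\{\fH,\fKL\}$ and $\eta\in(0,1]$. At $\eta=1$, the usual potential $\log(1/Q_t(\theta_0))$ need
not decrease when information is promised, as Lemma~\ref{lem:lure}(b) shows. We therefore temper the posterior slightly
in the analysis only. Let
\[
\Lambda=\log(NT)\ge2,\qquad\alpha=1-1/\Lambda\ge1/2,\qquad s=\alpha\eta,
\]
and define
\[
u_t(\theta)=\sum_a\pi_t(a)\Bigl(1-\int p_t(\cdot|\theta,a)^s\,p_t(\cdot|\theta_0,a)^{1-s}\Bigr)\in[0,1],
\qquad\bar u_t=\sum_\theta Q_t(\theta)u_t(\theta).
\]
The next three lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:promise}
We have $h_t(\theta)\le\kappa u_t(\theta)$ for all $\theta$, and $\SIG_t(\pi_t)\le15\kappa(\bar u_t+1/T)$.
\end{lemma}

Randomly rounding the loss to $\{0,1\}$ cannot increase the Hellinger distance. Consequently,
\begin{equation}\label{eq:sqrt}
\Bigl(\sqrt{\ell_t(\theta,\pi_t)}-\sqrt{\ell_t(\theta_0,\pi_t)}\Bigr)^2\le2h_t(\theta)\le2\kappa u_t(\theta).
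\end{equation}

\begin{lemma}\label{lem:master}
Let $\lambda\in(0,1]$, $\mu=1/(2160\lambda\kappa)$ and $D=\log(1/Q_1(\theta_0))$. Every algorithm satisfies
\[
R_T\le\frac{2D+9}\lambda+\E\sum_{t=1}^T\Bigl(6\,\ADEC_{\mu,t}(\pi_t)+4\lambda\kappa\,\ell_t(\theta_0,\pi_t)
-\frac{\bar u_t}{24\lambda}\Bigr).
\]
\end{lemma}

In particular, if $\SIR_t(\pi_t)\le\Gamma$ in all rounds, then
\begin{equation}\label{eq:ratio}
R_T\le\frac{2D+9}\lambda+C\lambda\kappa(\Gamma+1)T.
\end{equation}
The last ingredient is Lemma~5 of \citet{NPS24}, which builds on \citet{FK21}. We include a short proof with a weaker
constant.

\begin{lemma}\label{lem:igw}
We have $\min_\pi\SIR_t(\pi)\le128K\min_a\bar\ell_t(a)$.
\end{lemma}

By Lemma~\ref{lem:igw} and~\eqref{eq:sqrt}, both \VOIDS{} and \ROIDS{} satisfy
\[
\ADEC_{\mu,t}(\pi_t)\le\frac{32K}\mu\,\bar\ell_t(\pi_t)
\le C\lambda\kappa K\bigl(\ell_t(\theta_0,\pi_t)+\kappa\bar u_t\bigr).
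\]
Insert this into Lemma~\ref{lem:master}, and suppose that $0<\lambda\kappa K\le c_0$ for a small universal constant
$c_0$. The coefficient of $\bar u_t$ is then $C\lambda\kappa^2K-1/(24\lambda)\le0$. Since
$\E\sum_t\ell_t(\theta_0,\pi_t)=L^*+R_T$, rearranging gives
\begin{equation}\label{eq:fo}
R_T\le C\Bigl(\frac{D+1}\lambda+\lambda\kappa KL^*\Bigr).
\end{equation}

\subsection{The proof of Theorem~\ref{thm:worst}}
Part~(ii) follows from~\eqref{eq:fo} if $0<\lambda\kappa K\le c_0$, and from $R_T\le T$ otherwise.

For part~(i), let $m$ be the largest power of two with $m\le\sqrt N$. Then $k(1+Tm)\le N$ and $\log m\ge c\log(NT)$. For
every $\rho>0$, Lemma~\ref{lem:lure} provides a lure with
\begin{equation}\label{eq:eff}
G_t\ge c_1\min\{1,\kappa\rho\}\qquad\text{whenever }v_t\le me^{-\rho(t-1)},
\end{equation}
where $c_1$ is universal. There are three cases. For $f=\fKL$, use~(a) and $f(m)/m\ge\log m-1$. For $f=\fH$ and
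$\eta\le1/2$, use~(a), $f(m)/m\ge1/8$ and $\kappa\le2/\eta$. For $f=\fH$ and $\eta>1/2$, use~(b) with
$d=\lfloor\min\{1/(1-\eta),\log_2m\}\rfloor\ge c\kappa$.

It suffices to give one instance for each of the two terms in $B$. Both instances start with a reset and have $v_1=1$.

\paragraph{Too much optimism.} Let $\lambda>0$. Take $b=1/4$, $\delta=\Delta/8$ and $\rho=\lambda\delta$. The optimistic
term then depresses the true hypothesis as fast as the lure loses weight, so~\eqref{eq:eff} holds in every round.
Condition~\eqref{eq:cond} is met if
\[
c_1\min\{1,\kappa\lambda\Delta/8\}>16\Delta^2/k.
\]
This holds for $\Delta=c\min\{1,\lambda\kappa k\}$ with $c$ small enough. Lemma~\ref{lem:embed} gives
$R_T\ge(T-1)\Delta/8\ge c\min\{T,\lambda\kappa KT\}$.

\paragraph{Too little optimism.} We combine the example of \citet{Zhang22} with a weak lure. Take the lure of
Lemma~\ref{lem:lure}(a) with $N-1$ false hypotheses and $\rho=1/T$, and identify models with hypotheses. Action $0$ has
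mean $1/2$ and carries the signal. Action $1$ has loss $0$ under $\theta_0$ and loss $1$ under all other models. All
other actions have loss $1$.

Consider a round with $\lambda(t-1)\le\frac12\log N$, before which only action $0$ was played. Then
$v_t=e^{\lambda(t-1)/2}\le N^{1/4}\le(N-1)/e$. The lemma gives $\SIG_t(0)\ge1/(32T)$. It also gives
$q:=Q_t(\theta_0)\le eN^{1/4}/(N-1)\le3N^{-3/4}$. The gain of action $1$ is at most the binary entropy of $q$, so
\[
\SIG_t(1)\le2\sqrt q\le\frac{2\sqrt3}{27\,T^3}<\frac1{32T}.
\]
The remaining actions have zero gain. Action $0$ has surrogate regret $q/2$, and all others have at least $(1-q)/2$. So
all nonzero actions are dominated. By induction, $R_T\ge\frac12\min\{T-1,\log N/(2\lambda)\}$. \qed

\subsection{The proof of Theorem~\ref{thm:first}}
Part~(ii) follows from~\eqref{eq:fo} with $\lambda=\min\{c_0/(\kappa K),\sqrt{\log N/(\kappa KL)}\}$.

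For part~(i), start with a reset and take $\delta=0$, $v_t=1$, $b=L/(4T)$ and $\rho=(\log m)/T$. All models then have the
same optimal loss in every round, so the optimistic term has no effect. Also $L^*\le1/2+L/4\le L$. By~\eqref{eq:eff},
every round has
\[
G_t\ge g:=c_1\min\{1,\kappa(\log m)/T\}.
\]
Put $x=kg/8$ and $\Delta=\min\{\frac14,\max\{x,\sqrt{bx}\}\}$. Then
$\Delta^2/(b+\Delta)\le\min\{\Delta,\Delta^2/b\}\le x$, so~\eqref{eq:cond} holds. Lemma~\ref{lem:embed} gives
$R_T\ge(T-1)\Delta/8$. If $\kappa\log m\ge T$, then $\Delta\ge c$. Otherwise $Tx\ge c\kappa K\log N$ and
$T\sqrt{bx}\ge c\sqrt{\kappa KL\log N}$. In both cases $R_T\ge cB_L$. \qed

\section{Discussion}

\paragraph{Predictions and promises.} Our lower bounds concern a family of algorithms, and the underlying problems are no
harder than usual. The exact posterior predictive distribution has cumulative relative entropy at most $\log N$ in
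expectation. With it as the reference model, the estimation-to-decisions method of \citet{FKQR21} has regret
$O(\sqrt{KT\log N})$. By Theorem~\ref{thm:first}, every algorithm with this guarantee must sometimes play an action that
the exact posterior considers both more costly and less informative than another. Tempering is thus the price of
replacing the supremum in the decision-estimation coefficient by a posterior average. There is no conflict with the use of
relative entropy by \citet{XZ23}, whose beliefs are optimized in every round and do not follow~\eqref{eq:post}.

\paragraph{The Bayesian decision-estimation coefficient.} \citet[Appendix~B]{NPS24} expected that algorithms built on the
Bayesian version of this coefficient would lack worst-case guarantees. Theorem~\ref{thm:worst} with $\eta=1$ and
$\lambda=0$ confirms this for every prior on $\Theta$ and every tradeoff parameter.

\paragraph{The form of the tradeoff.} The same authors leave open whether the ratio or the difference is the better
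objective. In terms of $K$, $T$, $N$ and $L^*$, and in the range covered by our theorems, the two are equivalent up to
constants, and no undominated rule improves on them. They may still differ on particular classes.

\paragraph{Tempering without misspecification.} Tempering is often motivated as protection against a wrong likelihood
\citep{Gru12}. All our instances are finite and well specified, and tempering is needed nonetheless. The transition is
narrow: for $f=\fH$, the exponent $\eta=1-1/\log N$ is already as bad as $\eta=1$.

\paragraph{What remains open.} The matching bounds in Theorems~\ref{thm:worst} and~\ref{thm:first} require $N$ to be at
least polynomial in $KT$. Our lower bounds for $\eta=1$ and $f=\fH$ use contexts that change over time, and
Theorem~\ref{thm:bern} chooses them adaptively. We do not know the rate for i.i.d.\ contexts. The lure for the relative
entropy is the same in every round, but it needs a large alphabet. We do not know the exact price of Shannon information
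for a tempered posterior with Bernoulli losses.

\appendix
\section{Proofs of the remaining main results}\label{app:main}

\subsection{The proof of Theorem~\ref{thm:iff}}
\paragraph{Part (i).} The ratio $f/\fH$ is bounded above and below by positive constants. Near $1$, this follows from
regularity. Away from $1$, convexity gives $f(z)\ge c|z-1|$, and boundedness gives $f(z)\le C(1+z)$. So the policy of
\VOIDS{} minimizes the Hellinger information ratio up to a constant factor. By~\eqref{eq:facts}, its Hellinger
information ratio is at most $CK$. Now apply~\eqref{eq:ratio} with $\fH$, for which $\kappa\le1/(\eta(1-\eta))$.

For the other parts we use Lemma~\ref{lem:embed} with $b=\delta=0$. If the lure has $G_t\ge c$ in all rounds, a small
constant $\Delta$ satisfies~\eqref{eq:cond}, and $R_T\ge cT$ follows for every $\lambda$.

\paragraph{Part (ii).} For the first claim, take $k=2$, $\rho=1/T$ and $v_t=m/e$. Use the normalized initial weights as
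the prior, with no reset. Then $L^*=0$ and
\[
Q_1(\theta_0)\ge\frac12\cdot\frac{1/e}{1+1/e}\ge\frac18.
\]
If $\Df$ is unbounded, then $f(m)/m\to\infty$, so Lemma~\ref{lem:lure}(a) gives $G_t\ge1$ for large $m$. If $\eta\ge1$,
Lemma~\ref{lem:lure}(b) with $d=T$ and $m=2^T$ gives $G_t\ge f(2)/20$.

For the second claim, let $m\to\infty$ along powers of two. If $\Df$ is unbounded, use the first lure and put
$\kappa_m=\min\{f(m)/(\eta m),\log m\}$. Otherwise, use the second lure with $d=\log_2m$ and put $\kappa_m=\log m$. In both
cases $\kappa_m\to\infty$. Take $T=\lceil\kappa_m\log m\rceil$ and $N=2(1+Tm)$, so that $\log N=O(\log m)=o(T)$. Start with
a reset, and take $v_t=1$ and $\rho=(\log m)/T$. For large $m$ we have $\kappa_m\rho\ge1/2$, and Lemma~\ref{lem:lure} gives
$G_t\ge c$.

\paragraph{Part (iii).} When $\eta>1$, a block of false hypotheses gains weight by guessing. Let
$m=\lceil T^{1/(\eta-1)}\rceil$. We build a lure with $T$ blocks. Block $1$ has two members $\sigma=\pm1$, each of weight
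$1/2$. Every later block has $2m$ members $(x,\sigma)\in[m]\times\{\pm1\}$, each of weight $m^{-\eta}/2$.

The signal is a pair $(y,y')$. By default, and in particular under the true hypothesis, $y$ is uniform on $[m]$ and
$y'=0$. In round $t$ there are two exceptions: members of block $t$ have $y'=\sigma$, and members of block $t+1$ have
$y=x$. Round $t$ therefore eliminates block $t$. It leaves two members of block $t+1$, with opposite signs and weight
$1/2$ each.

Take $v_t=1$. At the start of round $t$, block $t$ has weight $1$, and later blocks have total weight at most
$Tm^{1-\eta}\le1$. So block $t$ has $q_t$-mass at least $1/3$. Each of its two members has mass at most $1/2$ and is the
only surviving hypothesis that allows its value of $y'$. By~\eqref{eq:basic}, $G_t\ge f(2)/6$. The construction uses at
most $k(1+2mT)\le N$ models, and Lemma~\ref{lem:reset} installs its weights from any prior. \qed

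\subsection{The proof of Theorem~\ref{thm:bern}}
The upper bound follows from~\eqref{eq:facts} and~\eqref{eq:ratio} with $\lambda=\sqrt{\log N/(KT\log(NT))}$.

For the lower bound, let $k=K-1\ge4$, and let $m$ be the largest power of two with $m\le\sqrt N$. Then
$m\ge\max\{k^2,2^{16}\}$. Put
\[
J=\min\{\log_2m,\lfloor T/2\rfloor\},\qquad n=\lfloor T/J\rfloor-1,\qquad
\Delta=\min\Bigl\{\frac14,\sqrt{\frac{k\log m}{768\,n}}\Bigr\}.
\]
Note that $n\ge1$ and $Jn\ge T/3$. Let $\theta_0$ minimize the prior, and form $J$ disjoint groups of $m$ other models.
The game has $J$ stages, each consisting of one preparatory round and $n$ main rounds. All losses are zero in any leftover
rounds.

\paragraph{Preparatory rounds.} Here all actions have distribution $\Ber(x_\theta)$ under model $\theta$, with
$x_{\theta_0}=0$. The observed loss is $0$, so the weight of $\theta$ relative to $\theta_0$ is multiplied by
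$(1-x_\theta)e^{-\lambda x_\theta}$. This factor can be any number in $[0,1]$. The first preparatory round gives each
member of group $j$ the relative weight $2^{-j}$ and eliminates all unused models. Each later one eliminates the group of
the previous stage and changes no other relative weight.

Until its own stage, a group has the same distributions as $\theta_0$ in all main rounds. When the main rounds of stage $j$
begin, group $j$ thus has weight $m2^{-j}\ge1$, and all other models together have weight at most $1+m2^{-j}$. The group
therefore has posterior mass at least $1/3$.

\paragraph{Main rounds.} For $\theta$ in the current group, let $\nu(\theta)$ be $1/m$ times the likelihood ratio of
$\theta$ to $\theta_0$ over the past main rounds of this stage. We check below that $\nu$ remains a probability
distribution. A member is \emph{active} if $\nu(\theta)$ has never exceeded $1/k$. Let $V$ be the $\nu$-mass of the active
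members. If $V<3/4$, we say that the stage has \emph{failed}, and all models copy $\theta_0$ for the rest of it.

Otherwise, partition the active members into sets $S_1,\dots,S_k$ with $q_a:=\nu(S_a)\le2/k$. Adding each member in turn
to the lightest set achieves this. Action $0$ has mean $1/2-\Delta/8$ under all models. Action $a\in[k]$ has mean
\[
\frac12-\Delta\ \text{ on }S_a,\qquad
\frac12+\frac{\Delta q_a}{V-q_a}\ \text{ on the other active members},\qquad
\frac12\ \text{ on all other models}.
\]
These means lie in $[0,1]$, because $q_a/(V-q_a)\le2$. For every action, the $\nu$-mixture of the loss distributions
equals the distribution under $\theta_0$. So $\nu$ remains a probability distribution, and it evolves as a Bayesian
posterior whose observations are drawn from its own predictive distribution.

\paragraph{Failure is unlikely.} By the last observation, the expected decrease of the entropy $H(\nu)$ in one round is a
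mutual information. It is zero for action $0$ and after failure. For action $a\in[k]$, bounding the relative entropy by the
$\chi^2$-divergence shows that it is at most
\[
4\Delta^2q_a\Bigl(1+\frac{q_a}{V-q_a}\Bigr)\le\frac{24\Delta^2}k.
\]
At the end of the stage, therefore, $\E[\log m-H(\nu)]\le24n\Delta^2/k\le\frac1{32}\log m$.

The value $\nu(\theta)$ stops changing once it exceeds $1/k$. After a failure, fewer than $k$ members thus carry mass more
than $1/4$, and
\[
\log m-H(\nu)\ge\tfrac14\log(m/k)-\log2\ge\tfrac1{16}\log m.
\]
By Markov's inequality, the stage fails with probability at most $1/2$, whatever the learner does.

\paragraph{Regret before failure.} In every main round of the stage so far, the active members had optimal loss
$1/2-\Delta$, and no model had a smaller one. The optimistic factor is therefore the same for all active members, and it
is at least that of any other model. It follows that their posterior mass is at least $\frac34\cdot\frac13=\frac14$, and
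that $\bar\ell_t(a)=1/2$ for all $a\in[k]$. In particular, \FGTS{} plays a nonzero action with probability at least $1/4$.

For \VOIDS, note that $\bar r_t(0)\ge\frac14\cdot\frac78\Delta>\Delta/8$ and $\bar r_t(a)=\bar r_t(0)+\Delta/8$ for
$a\in[k]$. Action $0$ has zero gain, and some other action has positive gain. Consider a policy that puts mass $x$ on the
nonzero actions, with average gain $g>0$ on them. Its information ratio is
\[
\frac{(\bar r_t(0)+x\Delta/8)^2}{xg},
\]
which is strictly decreasing in $x\in(0,1]$. So \VOIDS{} plays only nonzero actions.

Every nonzero action has true regret $\Delta/8$. For both algorithms,
\[
R_T\ge Jn\cdot\frac12\cdot\frac14\cdot\frac\Delta8\ge\frac{T\Delta}{192}.
\]
If $J=\log_2m$, then $n\le T/\log_2m$, so $\Delta\ge c\min\{1,\sqrt{K/T}\log N\}$. Otherwise $n\le2$ and $\Delta\ge c$.
\qed

\section{Technical proofs}\label{app:tech}

\subsection{The proof of Lemma~\ref{lem:promise}}
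Fix an action. Write $p_\theta$ for its density under $\theta$, and $p_0$ for its density under $\theta_0$. The function
$g_\theta(x)=1-\int p_\theta^xp_0^{1-x}$ is concave and nonnegative on $(0,1)$, and $g_\theta(1/2)=\DH(p_\theta,p_0)$. Hence
\begin{equation}\label{eq:concave}
g_\theta(s)\ge2s(1-s)\,g_\theta(1/2)\qquad\text{and}\qquad g_\theta(s)\ge\eta\,g_\theta(\alpha).
\end{equation}
For both choices of $f$, we have $2s(1-s)\ge\eta\max\{1-\eta,1/\Lambda\}\ge1/\kappa$. Averaging over actions gives
$h_t\le\kappa u_t$. For $f=\fH$, the second claim now follows from~\eqref{eq:facts}.

Let $f=\fKL$, so that the gain of the action is a mutual information $I$. Call $\theta$ \emph{light} if
$Q_t(\theta)<e^{-\Lambda}$. The light models have total mass $\epsilon\le1/T$. Let $\E'$ denote averaging over $Q_t$
conditioned on the other models, and let $I'$ be the mutual information under this conditional distribution. The chain
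rule, applied to the indicator of being light, gives
\begin{equation}\label{eq:light}
I\le(1-\epsilon)I'+\epsilon\log(e/\epsilon)+\epsilon\log N\le(1-\epsilon)I'+2\Lambda/T.
\end{equation}
Put $p'=\E'p_\theta$. Every model that is not light has $p_\theta\le e^\Lambda p'$. We claim that, pointwise,
\begin{equation}\label{eq:point}
\E'\Bigl[p_\theta\log\frac{p_\theta}{p'}\Bigr]\le
15\Lambda\,\E'\bigl[\alpha p_\theta+(1-\alpha)p_0-p_\theta^\alpha p_0^{1-\alpha}\bigr].
\end{equation}

Suppose first that $p'\ge e^\Lambda p_0$. The left side is at most $\Lambda p'$. By Jensen's inequality, the expectation on
the right is at least $\alpha p'-(p')^\alpha p_0^{1-\alpha}\ge(\frac12-\frac1e)p'\ge p'/8$. This proves the claim in this
case.

Otherwise $p_0>0$ and $z_\theta=p_\theta/p_0\le e^{2\Lambda}$. The left side equals
$p_0\bigl(\E'\fKL(z_\theta)-\fKL(\E'z_\theta)\bigr)$, which is at most $p_0\,\E'\fKL(z_\theta)$. Let
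$\psi(z)=\alpha z+1-\alpha-z^\alpha$. Both $\psi$ and $\fKL$ vanish at $1$, together with their first derivatives. On
$(0,e^{2\Lambda}]$,
\[
\psi''(z)=\frac\alpha\Lambda\,z^{-1/\Lambda}\,\fKL''(z)\ge\frac{\fKL''(z)}{2e^2\Lambda}.
\]
Thus $\fKL\le15\Lambda\psi$ on $[0,e^{2\Lambda}]$, which completes the proof of~\eqref{eq:point}.

Integrating~\eqref{eq:point} gives $I'\le15\Lambda\,\E'g_\theta(\alpha)$. Together with~\eqref{eq:concave}
and~\eqref{eq:light}, this yields
\[
I\le\frac{15\Lambda}\eta\sum_\theta Q_t(\theta)g_\theta(s)+\frac{2\Lambda}T.
\]
Averaging over actions finishes the proof. \qed

\subsection{The proof of Lemma~\ref{lem:master}}
Let $\widetilde Q_t\propto Q_t^\alpha$. We have $1\le\sum_\theta Q_t(\theta)^\alpha\le N^{1-\alpha}\le e$, and
$q\le q^\alpha\le e\max\{q,1/(NT)\}$ for $q\in[0,1]$. Therefore
\begin{equation}\label{eq:compare}
\frac{Q_t(\theta)}e\le\widetilde Q_t(\theta)\le e\Bigl(Q_t(\theta)+\frac1{NT}\Bigr).
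\end{equation}
Consider the potential $\Phi_t=\log\sum_\theta(Q_t(\theta)/Q_t(\theta_0))^\alpha$. It is nonnegative, and
$\Phi_1\le D+1$. Put $\lambda'=\alpha\lambda\in[\lambda/2,\lambda]$. Let $\E_t$ denote expectation given the past, the
current context and $\pi_t$. By~\eqref{eq:post}, Jensen's inequality and $1-u\le e^{-u}$,
\begin{equation}\label{eq:drift}
\E_t[\Phi_{t+1}-\Phi_t]\le\log\sum_\theta\widetilde Q_t(\theta)
\exp\Bigl(-u_t(\theta)+\lambda'\bigl(\ell_t^*(\theta_0)-\ell_t^*(\theta)\bigr)\Bigr).
\end{equation}

Since~\eqref{eq:compare} loses constant factors, we can apply it only to quantities of a fixed sign. We therefore express
the optimistic term through regrets, in the spirit of \citet{SFN25}. Abbreviate $\ell_\theta=\ell_t(\theta,\pi_t)$ and
$r_\theta=r_t(\theta,\pi_t)$, and use the subscript $0$ for $\theta_0$. Then
\[
\ell_t^*(\theta_0)-\ell_t^*(\theta)=r_\theta-r_0+\ell_0-\ell_\theta.
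\]
By~\eqref{eq:sqrt},
\[
\lambda'(\ell_0-\ell_\theta)\le2\lambda'\sqrt{\ell_0}\,\bigl(\sqrt{\ell_0}-\sqrt{\ell_\theta}\bigr)
\le2\lambda'\sqrt{2\kappa\ell_0u_t(\theta)}\le\frac{u_t(\theta)}2+4\lambda'^2\kappa\ell_0.
\]
For $x,y\in[0,1]$ we have $e^{x-y}\le(1+2x)(1-y/2)\le1+2x-y/2$. Apply this in~\eqref{eq:drift} with $x=\lambda'r_\theta$
and $y=u_t(\theta)/2$. Using $\log z\le z-1$ and then~\eqref{eq:compare}, we obtain
\begin{align*}
\E_t[\Phi_{t+1}-\Phi_t]
&\le-\lambda'r_0+4\lambda'^2\kappa\ell_0+\sum_\theta\widetilde Q_t(\theta)\Bigl(2\lambda'r_\theta-\frac{u_t(\theta)}4\Bigr)\\
&\le-\lambda'r_0+4\lambda'^2\kappa\ell_0+6\lambda'\Bigl(\bar r_t(\pi_t)+\frac1T\Bigr)-\frac{\bar u_t}{12}.
\end{align*}
Summing over $t$, taking expectations and dividing by $\lambda'$ gives
\[
R_T\le\frac{2D+2}\lambda+6+\E\sum_{t=1}^T\Bigl(6\bar r_t(\pi_t)+4\lambda\kappa\,\ell_t(\theta_0,\pi_t)
-\frac{\bar u_t}{12\lambda}\Bigr).
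\]
Finally, $\bar r_t=\ADEC_{\mu,t}+\mu\SIG_t$, and Lemma~\ref{lem:promise} gives
$6\mu\SIG_t(\pi_t)\le(\bar u_t+1/T)/(24\lambda)$. The claim follows because $\lambda\le1$. \qed

\subsection{The proof of Lemma~\ref{lem:igw}}
Since $\fH\le\fKL$, it suffices to treat $f=\fH$. Let $a_0$ minimize $\bar\ell_t$. Put $\ell=\bar\ell_t(a_0)$,
$r=\bar r_t(a_0)$ and $\Delta_a=\bar\ell_t(a)-\ell$. If $r=0$, playing $a_0$ gives ratio zero. Otherwise, let
\[
\pi(a)=\frac r{K(r+\Delta_a)}\qquad\text{for }a\ne a_0,
\]
and put the remaining mass, which is at least $1/K$, on $a_0$. Then $\bar r_t(\pi)\le2r$.

The quantity $x_\theta=\ell-\ell_t^*(\theta)$ is at most $\ell$ and has mean $r$ under $Q_t$. Suppose that
$x_\theta\ge r/2$, and let $a$ be optimal under $\theta$. By rounding the loss as in~\eqref{eq:sqrt},
\[
\pi(a)\,\DH\bigl(p_t(\theta,a),\bar p_t(a)\bigr)\ge
\frac r{K(r+\Delta_a)}\cdot\frac{(x_\theta+\Delta_a)^2}{8(\ell+\Delta_a)}\ge\frac{r\,x_\theta}{16K\ell}.
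\]
The last step uses $(x_\theta+\Delta_a)/(r+\Delta_a)\ge1/2$ and $(x_\theta+\Delta_a)/(\ell+\Delta_a)\ge x_\theta/\ell$.
The models with $x_\theta\ge r/2$ contribute at least $r/2$ to the mean of $x_\theta$. Hence
$\SIG_t(\pi)\ge r^2/(32K\ell)$, and $\SIR_t(\pi)\le128K\ell$. \qed

\end{document}
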